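# DoRAN at the Optimal Rate: Dimension-Free Identifiability of Shared Low-Rank Adapters via Weight Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** DoRAN modifies Weight-Decomposed Low-Rank Adaptation (DoRA) by sharing adapters between queries and values and adding a noise term to the normalizer. In a mixture-of-experts model of attention, Diep et al. bound its estimation error by $(\log n/n)^{1/4}$ for over-fitted experts. Their bound assumes a strong identifiability condition and does not specify the dependence on the width $d$. We determine the minimax rate. For fixed adapter rank and number of experts, high-rank pre-trained matrices and separated true experts, it is $\sigma\sqrt{d/n}$ once $n\gtrsim d\log d$. Over-fitted least squares followed by merging attains this rate up to a factor $\sqrt{\log d}$, and up to a constant for large $n$. No identifiability condition on the activations is needed, and the noise term may be zero. The proof rests on **(i)** a strict convexity property created by weight normalization, and **(ii)** an inverse inequality whose constant does not depend on $d$. We also show that in non-shared DoRA, generic value adapters can be estimated at a nearly parametric rate, while query adapters of rank at least two are not identifiable.

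## 1 Introduction

Low-rank adaptation (LoRA) [1] fine-tunes a frozen weight matrix by adding a matrix of small rank. DoRA [2] also normalizes the result. DoRAN, proposed by Diep et al. [3], adds a scalar $\tau$ to the normalizer and generates the query and value adapters from shared parameters. Its analysis views an attention head as a mixture of experts (MoE), following [4]. The main guarantee, Theorem 2 of [3], bounds a Voronoi loss of the least squares estimator by $\mathcal O_P(\sqrt{\log n/n})$. This amounts to roughly $\epsilon^{-4}$ samples for adapter error $\epsilon$.

That guarantee has three limitations. First, its constant depends on $d$ in an unspecified way, although the purpose of low-rank adaptation is to replace $d^2$ parameters by $\mathcal O(d)$. Second, it has no matching lower bound. Third, its assumption (A.3) cannot be met in the form the proof uses. The family required to be linearly independent includes $r^2d^2+rd(rd+1)/2$ second derivatives of one value matrix, all lying in a space of dimension $d^2$. This leads to our question:

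> **(Q)** *How many samples are necessary and sufficient to learn shared, normalized adapters, and which parts of the design are responsible?*

We answer it without any linear independence assumption on derivatives. Normalization places the value matrices on a strictly convex surface, so several fitted experts can average to a true expert only if each is close to it. Sharing then ties every gate to its value matrix, which lets us identify the experts one at a time.

> **Contributions.**
> - We prove that regression error and a strengthened Voronoi loss are equivalent, with constants independent of $d$ and uniformly down to $\tau=0$ (Proposition 1).
> - We give a finite-sample bound for over-fitted least squares (Theorem 2) and show that the sample complexity is $\Theta(\sigma^2d/\epsilon^2)$ for small $\epsilon$ (Theorem 3).
> - We show that without sharing, generic value adapters remain learnable at a polynomial rate, while query adapters are not identifiable (Theorem 1).

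## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$. Throughout, $r$ bounds the adapter rank, $L'$ bounds the number of experts, and $M\ge2$ is the constant in the assumptions below. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend **only on $(r,L',M)$**.

**DoRA and DoRAN.** Let $C_Q,C_K,C_V\in\mathbb R^{d\times d}$ be the frozen matrices. An *adapter* is a product $Z=BA$ in DoRA and $Z=\sigma_2(W_2B)\sigma_1(W_1A)$ in DoRAN. We use only that the attainable adapters form a compact set $\mathcal Z$ of matrices of rank at most $r$. Any continuous activations on a compact parameter set are therefore allowed. Put

$$
a(Z)=\frac{m_Q}{\|C_Q+Z\|+\tau_Q},\qquad b(Z)=\frac{m_V}{\|C_V+Z\|+\tau_V},\qquad T(A)=\tfrac12\big(AC_K+C_K^\top A^\top\big).
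$$

An adapter produces the gating score $x^\top S(Z)x$ and the expert $N(Z)x$, where

$$
S(Z)=a(Z)\,T(C_Q+Z),\qquad N(Z)=b(Z)\,(C_V+Z). \tag{1}
$$

The scalars $m_Q,m_V,\tau_Q,\tau_V$ are known. We take the magnitudes to be common to all experts, as they are in an attention head. We assume the following.

*(B.1) (Bounded scale)* The quantities $\|C_Q\|$, $\|C_V\|$, $\|C_K\|_{\rm op}$, $|\operatorname{tr}(C_QC_K)|$ and $\sup_{Z\in\mathcal Z}\|Z\|$ are at most $M$. Also $m_Q,m_V\in[1/M,M]$ and $\tau_Q,\tau_V\in[0,M]$.

*(B.2) (High-rank backbone)* Both $T(C_Q)$ and $T(C_V)$ are at distance at least $1/M$ from every matrix of rank at most $12rL'$.

## 3 Methodology

**Motivations.** Linear experts are hard to identify because a mixture of them with equal gates is again a linear expert. The two lemmas below show how the design removes this ambiguity.

Both use the fact that the coefficient of a frozen matrix can be read off from any combination of a few adapted matrices. Let $C_\circ\in\{C_Q,C_V\}$, $Z_0\in\mathcal Z\cup\{0\}$, $s\in\mathbb R$ and $\operatorname{rank}F\le4rL'$. Then

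$$
\|s(C_\circ+Z_0)+F\|\asymp|s|+\|F\|,\qquad \|T(s(C_\circ+Z_0)+F)\|\asymp|s|+\|T(F)\|. \tag{2}
$$

Indeed, $T(sZ_0+F)$ has rank at most $10rL'$ and $\|T(A)\|\le M\|A\|$. So both left sides are $\gtrsim|s|$ by (B.2), and the triangle inequality gives the rest.

Consequently $a,b\asymp1$, with bounded first and second derivatives, on every segment joining two adapters. Write $a_i=a(Z_i)$, $S_i=S(Z_i)$, and so on. We have $S_1-S_0=T\big((a_1-a_0)(C_Q+Z_0)+a_1(Z_1-Z_0)\big)$, and similarly for $N$. Hence

$$
\|T(Z_1-Z_0)\|\lesssim\|S_1-S_0\|\lesssim\|Z_1-Z_0\|\asymp\|N_1-N_0\|. \tag{3}
$$

Now take adapters $Z_0$ and $(Z_i)_{i\in I}$ with $|I|\le L'$, and weights $w_i>0$ of total mass at most one. Define

$$
\Delta(I,Z_0)=\Big\|\sum_{i\in I}w_i(Z_i-Z_0)\Big\|+\sum_{i\in I}w_i\|Z_i-Z_0\|^2,
$$

and let $\Xi_S=\sum_Iw_i(S_i-S_0)$ and $\Xi_N=\sum_Iw_i(N_i-N_0)$. Taylor's theorem gives

$$
\|\Xi_S\|+\|\Xi_N\|\lesssim\Delta(I,Z_0). \tag{4}
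$$

### 3.1 Normalization prevents expert splitting

**Lemma 1.** *Under (B.1) and (B.2), $\Delta(I,Z_0)\lesssim\|\Xi_N\|$.*

*Proof.* Write $\Xi_N=\beta(C_V+Z_0)+F_b$, with $\beta=\sum w_i(b_i-b_0)$ and $F_b=\sum w_ib_i(Z_i-Z_0)$. By (2), $|\beta|+\|F_b\|\lesssim\|\Xi_N\|$.

Let $U_i=N_i/\|N_i\|$. Every adapter satisfies $\|N_i\|+\tau_Vb_i=m_V$. Therefore

$$
-\langle U_0,\Xi_N\rangle-\tau_V\beta=\sum_Iw_i\big(\|N_i\|-\langle U_0,N_i\rangle\big)=\frac12\sum_Iw_i\|N_i\|\,\|U_i-U_0\|^2 .
$$

By (2), $\|N_i\|\asymp1$ and $\|U_i-U_0\|\gtrsim\|Z_i-Z_0\|$. This bounds the second term of $\Delta$. The first is then bounded through $b_0\sum w_i(Z_i-Z_0)=F_b-\sum w_i(b_i-b_0)(Z_i-Z_0)$. ∎

### 3.2 Sharing prevents mass transfer

The next lemma limits how much weight can be exchanged between two experts when the gates barely move.

**Lemma 2.** *Under (B.1) and (B.2), for every $v\in\mathbb R$ and $Z'\in\mathcal Z$,*

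$$
|v|\,\|T(Z_0-Z')\|\lesssim\|\Xi_N+v(N_0-N(Z'))\|+\|\Xi_S\|+\sum_Iw_i\|Z_i-Z_0\|\,\|S_i-S_0\|.
$$

*Proof.* Let $F_a=\sum w_ia_i(Z_i-Z_0)$. By (2), $\|T(F_a)\|\lesssim\|\Xi_S\|$. Moreover,

$$
F_b-\frac{b_0}{a_0}F_a=\sum_Iw_ia_i\Big(\frac{b_i}{a_i}-\frac{b_0}{a_0}\Big)(Z_i-Z_0).
$$

By (3), $\|T(F_b)\|$ is thus at most a constant times the last two terms of the claim. Finally, for some scalar $s$,

$$
\Xi_N+v(N_0-N(Z'))=s(C_V+Z_0)+F_b+v\,b(Z')(Z_0-Z').
$$

Apply $T$ and use (2). ∎

## 4 Theoretical Analysis

**Problem setup.** Let $\mathcal G_{L'}$ be the set of probability measures $G=\sum_iw_i\delta_{Z_i}$ on $\mathcal Z$ with at most $L'$ atoms, repetitions allowed, and all $w_i\ge1/M$. The weights are the terms $\exp(c_i)$ of [3], normalized because softmax ignores a common factor. Their lower bound corresponds to the compact parameter space used there. Set

$$
f_G(x)=\frac{\sum_iw_i\exp(x^\top S_ix)\,N_ix}{\sum_iw_i\exp(x^\top S_ix)}. \tag{5}
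$$

We observe $n$ independent copies of $(X,Y)$, where $Y=f_{G_*}(X)+\varepsilon$, $X\sim\mu$, and $\varepsilon\sim\mathcal N(0,\sigma^2I_d)$ is independent of $X$. The truth $G_*=\sum_{j=1}^Lw_j^*\delta_{Z_j^*}$ lies in $\mathcal G_{L'}$. The estimator $\widehat G_n$ is any least squares solution over $\mathcal G_{L'}$.

*(B.3) (Inputs)* The law $\mu$ is supported in the ball of radius $M\sqrt d$, and $\mu\le M\gamma$.

**Voronoi loss.** Assign each fitted atom to a nearest true atom, breaking ties by index, and call the resulting cells $\mathcal V_j$. Define

$$
\mathcal D(G,G_*)=\sum_{j=1}^L\Big(\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\Delta(\mathcal V_j,Z_j^*)\Big).
$$

Unlike the loss in [3], this controls the mean of every over-fitted cell to first order.

### 4.1 Non-shared structure loses the queries but keeps the values

In non-shared DoRA, an atom is a pair $(Z_{Q,i},Z_{V,i})\in\mathcal Z^2$, and (5) is used with $S_i=S(Z_{Q,i})$ and $N_i=N(Z_{V,i})$. Let $G^V$ denote the marginal of $G$ on the value adapters.

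**Theorem 1.** *Assume (B.1)–(B.3), and fix $d$ and $\sigma$.*

*(a) Let $r\ge2$ and let $C_K$ be invertible. For almost every $(B,A)\in\mathbb R^{d\times r}\times\mathbb R^{r\times d}$ there is $Z'\ne BA$ of rank at most $r$ with $S(Z')=S(BA)$. Query adapters are therefore not identifiable over any set containing both.*

*(b) Suppose the $Z_{V,j}^*$ are affinely independent. Suppose also that, for $j\ne k$, the column spaces of $T(Z_{Q,j}^*)$ and $T(Z_{Q,k}^*)$ together span $4r$ dimensions. Then non-shared least squares satisfies*

$$
\mathcal D(\widehat G_n^V,G_*^V)=\mathcal O_P\big(\sqrt{\log n/n}\big).
$$

The proof is in Appendix B.2. When $C_K$ is invertible, the hypotheses of (b) hold for almost all true factors. Theorem 1 of [3] is a minimax bound on the individual factors, interpreted there as an exponential sample requirement. For the products, part (b) shows that generic value adapters face no such requirement, while part (a) shows that no sample size suffices for the queries.

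### 4.2 Shared structure attains the optimal rate, with or without noise

Return to the shared model. We need only that the true experts are pairwise distinct as seen by the gate.

*(B.4) (Separation)* For $j\ne k$, $\|T(Z_j^*-Z_k^*)\|\ge1/M$. In particular, $\|Z_j^*-Z_k^*\|\ge M^{-2}$.

For fixed $d$, the four assumptions hold for some $M$ whenever $\mu$ has a bounded, compactly supported density, $T(C_Q)$ and $T(C_V)$ have rank above $12rL'$, and the $T(Z_j^*)$ are distinct. One value of $M$ can also serve all $d\ge24rL'$. For example, take $C_K=I_d$ and $C_Q=C_V=d^{-1/2}\operatorname{diag}(1,-1,1,\dots)$, and let $\mu$ be $\gamma$ conditioned on $\|x\|\le2\sqrt d$.

**Proposition 1.** *Assume (B.1)–(B.4). For each $\alpha\in(0,1]$ there is $C_\alpha$, depending only on $(\alpha,r,L',M)$, such that for all $G\in\mathcal G_{L'}$ and $\epsilon\ge0$,*

$$
\gamma\{x:\|f_G(x)-f_{G_*}(x)\|\le\epsilon\}\ge\alpha\quad\Longrightarrow\quad\mathcal D(G,G_*)\le C_\alpha\epsilon. \tag{6}
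$$

*Moreover, $\|f_G-f_{G_*}\|_{L^2(\mu)}\asymp\mathcal D(G,G_*)$.*

To estimate individual adapters, link two atoms of $\widehat G_n$ when their distance is at most $M^{-2}/2$. Replace each connected group by its weighted mean, carrying the group's total weight, and call the result $\overline G_n$. For measures with $L$ atoms, define

$$
\rho(G,G')=\min_\pi\max_j\big(|w_{\pi(j)}-w_j'|+\|Z_{\pi(j)}-Z_j'\|\big),
$$

where $\pi$ runs over permutations.

**Theorem 2.** *Assume (B.1)–(B.4). Let $t\ge1$ and $n\ge C(d\log d+t)$. With probability at least $1-3e^{-t}$,*

$$
\mathcal D(\widehat G_n,G_*)\le C\sigma\sqrt{\frac{d\Lambda+t}{n}},\qquad\Lambda=\log\Big(e+\frac{d^{17}}n\Big).
$$

*If this bound is at most $c$, then on the same event $\overline G_n$ has exactly $L$ atoms and $\rho(\overline G_n,G_*)\le M\,\mathcal D(\widehat G_n,G_*)$.*

The proof is in Appendix B.3. We always have $\Lambda\lesssim\log d$, and $\Lambda\le2$ once $n\ge d^{17}$. In the fixed-$d$ regime of [3], every adapter is thus estimated at rate $n^{-1/2}$, over-fitted or not.

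Theorem 2 also covers the factors $\vartheta=(W_2B,W_1A)$ whenever their product determines them stably. Suppose $\|\vartheta-\vartheta_j^*\|=\mathcal O(\|Z(\vartheta)-Z_j^*\|)$ on the parameter set, which is a quantitative form of (A.1) in [3]. For small $\mathcal D$ the two Voronoi partitions then agree. The loss $\mathcal D_2$ of [3], with normalized weights, is then $\mathcal O(\mathcal D)=\mathcal O_P(n^{-1/2})$.

The next result identifies the minimax rate.

**Theorem 3.** *Assume (B.1)–(B.3), and let $L$ be known.*

*(a) For $n\ge Cd\log d$, there is an estimator $\widetilde G$ such that, for every $G_*$ satisfying (B.4), $\rho(\widetilde G,G_*)+\mathcal D(\widetilde G,G_*)\le C\sigma\sqrt{d/n}$ with probability at least $0.9$.*

*(b) Let $\mathcal Z$ consist of all matrices of rank at most $r$ and norm at most $M$. Fix an $L$-atom measure $G_0\in\mathcal G_{L'}$ whose adapters have norm at most $M/2$ and satisfy (B.4) with $2/M$ in place of $1/M$. Put $\delta_n=\min\{1,\sigma\sqrt{d/n}\}$. For every estimator there is a truth satisfying (B.4) and $\rho(G_*,G_0)\le\delta_n$ under which its loss is at least $c\delta_n$ with probability at least $1/2$. The loss may be either $\rho$ or $\mathcal D$.*

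The proof is in Appendix B.4. For $\epsilon\le c\min\{1,\sigma/\sqrt{\log d}\}$, the sample complexity is therefore $\Theta(\sigma^2d/\epsilon^2)$.

**Role of each component.** The constants are uniform over $\tau_Q,\tau_V\in[0,M]$, so the noise term does not affect the rate. Sharing cannot be removed, by Theorem 1(a). Normalization cannot be removed either. Suppose $a$ and $b$ were constant, $r\ge2$, and $C_K$ invertible. For $Z=BA$ with $B$ of full column rank, and a nonzero skew-symmetric $J\in\mathbb R^{r\times r}$, set

$$
W=BJB^\top C_K^{-1}\ne0. \tag{7}
$$

Then $T(W)=0$ and $\operatorname{rank}(Z+sW)\le r$ for all $s$. Splitting the atom $Z$ equally between $Z\pm sW$ would leave $f_G$ unchanged while making the loss positive.

## 5 Conclusion

Shared, normalized adapters can be learned at the optimal rate $\sigma\sqrt{d/n}$ under explicit rank and separation conditions. Normalization makes the value adapters identifiable, and sharing extends this to the queries.

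**Limitations and future works.** The dependence on $d$, $n$ and $\sigma$ is sharp, but our constants are not explicit in $r$, $L'$ or $M$. For least squares, a gap of at most $\sqrt{\log d}$ remains when $n<d^{17}$. We use Frobenius normalization, as in the proofs of [3], and do not treat column-wise normalization or expert-dependent magnitudes. The results are statistical and do not address the effect of $\tau$ on optimization.

---

# Supplement to "DoRAN at the Optimal Rate"

Appendix A discusses earlier work, and Appendix B contains the remaining proofs.

## A Related Works

**Low-rank adaptation.** The regression model and the comparison of shared with non-shared adapters are due to [3], building on RepLoRA [4]. A multi-head version appears in [5]. These papers give rates of order $n^{-1/2}$ or $n^{-1/4}$, up to logarithms, in fixed dimension. Risk bounds of order $rd/n$ for LoRA, up to logarithms, are studied in [6].

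**Mixture of experts.** Least squares under strong identifiability is analyzed in [7] for linear gates and in [8] for quadratic gates. The recovery results of [9] cover homogeneous linear experts, with an additional requirement on fitted clusters. The oracle inequalities of [10] are explicit in the dimension and concern prediction. Zhang and Zhang [11] show that replicating all experts with shifted gates defeats inverse inequalities in some softmax models. Theorem 1(b) accommodates such replication, and Proposition 1 shows that sharing excludes it.

**Finite mixtures.** Voronoi losses come from [12]. A loss built from cell masses, means and second moments appears in Gassiat and van Handel [13], as does the device of covering normalized differences. Doss et al. [14] combine dimension-free comparisons with local entropy for Gaussian mixtures. Theorem 3(a) follows the same Le Cam–Birgé principle. Removing dominant components in turn goes back to Teicher [15], divided differences are used for mixtures in [16], and merging fitted atoms follows [17].

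## B Proofs

### B.1 Auxiliary results

Besides textbook concentration and entropy inequalities, we use two results on polynomials in independent standard Gaussian variables.

- **Carbery–Wright [18, Theorem 8].** A nonzero polynomial $U$ of degree at most $k$ satisfies $\mathbb P(|U|\le s\|U\|_{L^2})\le C_0ks^{1/k}$, with $C_0$ absolute.
- **Nourdin–Poly [19, Theorem 3.1].** If polynomials of bounded degree converge in law to a limit of positive variance, they converge in total variation.

Write $h_G=f_G-f_{G_*}$. In Appendices B.1, B.2 and B.5, $X$ and $\xi$ denote independent vectors of law $\gamma$. Put $q_i=X^\top S_iX$ and $\ell_i=\xi^\top N_iX$, with stars for true atoms. For every $N$, and every linear combination $S$ of at most $2L'$ gate matrices,

$$
\|\xi^\top NX\|_{L^2}=\|N\|,\qquad\|X^\top SX\|_{L^2}^2=2\|S\|^2+(\operatorname{tr}S)^2\asymp\|S\|^2. \tag{8}
$$

The last comparison uses (2), (B.1) and $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|$.

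The next lemma holds with or without sharing. Its constants may also depend on $\alpha$.

**Lemma 3.** *Assume (B.1), (B.2) and $\gamma\{\|h_G\|\le\epsilon\}\ge\alpha$. There is an event $E$ of probability at least $c$ on which, simultaneously for all smooth $\varphi:\mathbb R\to\mathbb R$,*

$$
\Big|\sum_{i,j}w_iw_j^*(\ell_i-\ell_j^*)\,\varphi(q_i+q_j^*)\Big|\le C\epsilon\max_{0\le k<L'^2}\|\varphi^{(k)}\|_\infty. \tag{9}
$$

*Proof.* **Step 1: Dilating the input.** Let $g(x)=\xi^\top h_G(x)$. Conditioning on $X$ gives $\mathbb P(|g(X)|\le\epsilon)\ge\alpha/2$.

Now fix $\xi$. Let $V$ be spanned by the column spaces of $T(Z)$ for all fitted and true query adapters $Z$, together with all vectors $N_i^\top\xi$ and $N_j^{*\top}\xi$. Then $\dim V\le6rL'$. The value $g(x)$ depends on $x$ only through

$$
\Psi(x)=(P_Vx,\psi(x)),\qquad\psi(x)=x^\top T(C_Q)x,
$$

where $P_V$ is the orthogonal projection onto $V$. We claim that the total variation distance between $\Psi(\sqrt tX)$ and $\Psi(X)$ tends to zero as $t\downarrow1$, uniformly over $d$, $V$ and all admissible frozen matrices.

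For the first coordinate this holds because $\dim V$ is bounded. That coordinate is also tight. It therefore suffices to compare the conditional laws, namely those of $\psi(u+\sqrt t\,\zeta)$ and $\psi(u+\zeta)$, for $u\in V$ of bounded norm and $\zeta$ standard Gaussian on $V^\perp$.

The matrix $C_\perp=P_{V^\perp}T(C_Q)P_{V^\perp}$ differs from $T(C_Q)$ by a matrix of rank at most $12rL'$. Thus $1/M\le\|C_\perp\|\le M^2$ and $|\operatorname{tr}C_\perp|\lesssim1$. The two quadratic polynomials have bounded $L^2$ norm, variance at least $2/M^2$, and $L^2$ distance $\mathcal O(t-1)$. Along any sequence with $t\downarrow1$, they have a common subsequential limit in law. By hypercontractivity, this limit has positive variance. By Nourdin–Poly, both converge to it in total variation, which proves the claim.

Hence, for a constant $\eta\in(0,1]$, we have $\mathbb P(|g(\sqrt tX)|\le\epsilon)\ge\alpha/4$ for all $t\in[1,1+\eta]$. By Fubini's theorem, with probability at least $\alpha/8$ the set of such $t$ with $|g(\sqrt tX)|\le\epsilon$ has measure at least $\alpha\eta/8$. Intersect this event with the event that all $|q_i|$ and $|q_j^*|$ are at most $R$. By (8), for a large constant $R$, the intersection $E$ has probability at least $\alpha/16$.

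**Step 2: Interpolation.** Fix a point of $E$. List the numbers $q_i+q_j^*$ as $s_1,\dots,s_p$, so that $p\le L'^2$. Let $\mathcal L(\varphi)$ be the sum in (9). Clearing denominators in (5) gives $|\mathcal L(s\mapsto e^{ts})|\le C\epsilon$ whenever $t\in[1,2]$ and $|g(\sqrt tX)|\le\epsilon$. We can choose $p$ such points $t_1,\dots,t_p$ at mutual distances at least $c$.

By Newton's interpolation formula,

$$
\mathcal L(\varphi)=\sum_{l=1}^p\beta_l\,\varphi[s_1,\dots,s_l]
$$

for coefficients $\beta_l$ independent of $\varphi$. Here the brackets denote divided differences, with repeated nodes allowed.

Consider the matrix with entries $e^{t_k\cdot}[s_1,\dots,s_l]$. It is invertible, since by Rolle's theorem a nontrivial combination of $p$ distinct exponentials has fewer than $p$ real zeros, counted with multiplicity. It depends continuously on $(s,t)$, which ranges over a compact set, so its inverse is uniformly bounded. Thus $\max_l|\beta_l|\le C\epsilon$. The bound $|\varphi[s_1,\dots,s_l]|\le\|\varphi^{(l-1)}\|_\infty$ now gives (9). ∎

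We will apply Lemma 3 along sequences with $\epsilon=o(D)$, where $D>0$ is the loss. Since $D\lesssim1$, any $o(D)$ quantity tends to zero. Write $U=o_E(D)$ if $U\mathbf 1_E/D\to0$ in probability. If $\mathbb P(E)$ stays bounded below and $U$ is a polynomial of bounded degree in $(X,\xi)$, Carbery–Wright gives

$$
U=o_E(D)\quad\Longrightarrow\quad\|U\|_{L^2}=o(D). \tag{10}
$$

For $\eta>0$, let $\chi_\eta$ be a smooth function equal to one on $[-\eta,\eta]$ and zero outside $[-2\eta,2\eta]$. Finally, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the empirical inner product and norm, averaged over the $n$ observations.

### B.2 Proof of Theorem 1

**Part (a).** Take $W$ from (7), and let

$$
Z'=Z-2\,\frac{\langle C_Q+Z,W\rangle}{\|W\|^2}\,W,\qquad Z=BA .
$$

This matrix has rank at most $r$ and $T(Z')=T(Z)$. Since $C_Q+Z'$ is a reflection of $C_Q+Z$, their norms agree. Hence $S(Z')=S(Z)$. For $B$ of full rank, the inner product is an affine function of $A$ with gradient $B^\top W\ne0$. So $Z'\ne Z$ almost everywhere.

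**Part (b).** Here constants may depend on the fixed model. We first show that $\mathcal D(G^V,G_*^V)\le C\|h_G\|_{L^2(\mu)}$. Otherwise, there is a sequence with $\|h_G\|_{L^2(\mu)}=o(D)$, where $D=\mathcal D(G^V,G_*^V)>0$. Pass to a subsequence with a fixed number of atoms and $S_i\to\bar S_i$. Let $\Sigma=\{\bar S_i\}$. By compactness, its elements are gate matrices of adapters.

**Step 1: A convolution identity.** By Chebyshev's inequality and (B.3), Lemma 3 applies with $\epsilon=2\|h_G\|_{L^2(\mu)}$ and $\alpha=1/(2M)$. For small $\eta$, we can shrink $E$, keeping its probability bounded below, so that two properties hold. The quadratic forms of distinct matrices $\bar S_i+S_j^*$ differ by at least $4\eta$, and $|X^\top(S_i-\bar S_i)X|\le\eta$ for all $i$. Using translates of $\chi_\eta$ in (9), and then (10), we obtain for every matrix $s$

$$
\sum_{i,j:\ \bar S_i+S_j^*=s}w_iw_j^*(N_i-N_j^*)=o(D).
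$$

Let $Q=\sum w_i\delta_{\bar S_i}$ and $Q_*=\sum w_j^*\delta_{S_j^*}$. For a real affine function $\beta$ on matrices, put $P_\beta=\sum w_i\beta(N_i)\delta_{\bar S_i}$. Then, in total variation norm,

$$
P_\beta*Q_*=Q*\sum_jw_j^*\beta(N_j^*)\delta_{S_j^*}+o(D). \tag{11}
$$

Convolution with $Q_*$ is injective on finitely supported signed measures, because the extreme terms in a generic direction cannot cancel. It is therefore bounded below on measures with any fixed finite support. In particular, $P_\beta=o(D)$ if $\beta$ vanishes at every $N_j^*$.

By (2) and the hypothesis, the $N_j^*$ are linearly independent. Choose affine functions with $\beta_j(N_k^*)=\mathbf 1_{j=k}$, and set $R_j=P_{\beta_j}*\delta_{-S_j^*}/w_j^*$. Equation (11) reads $R_j*Q_*=Q+o(D)$. Hence $R_j-R_k=o(D)$, and each $R_j$ has total mass $1+o(D)$. It follows that $P_{\beta_j}(\{s\})=o(D)$ unless $s-S_j^*+S_k^*\in\Sigma$ for every $k$.

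**Step 2: One expert per limiting gate.** Suppose this exception occurred for two indices $j\ne k$ at one $s\in\Sigma$. Then $\Sigma$ would contain a three-term arithmetic progression with difference $S_j^*-S_k^*$. Let $T_0,T_1,T_2$ be the low-rank parts $a(Z)T(Z)$ of its terms. By (2), they form a progression with difference $a_j^*T(Z_{Q,j}^*)-a_k^*T(Z_{Q,k}^*)$.

Ranks of symmetric matrices with independent column spaces add, so this difference has rank $4r$. Since $T_0$ and $T_2$ have rank at most $2r$, their column spaces must be independent and of dimension $2r$. Then $2T_1=T_0+T_2$ has rank $4r$, which is impossible.

Thus each $s\in\Sigma$ has an index $j(s)$ with $P_{\beta_k}(\{s\})=o(D)$ for all $k\ne j(s)$. An affine function vanishing at $N_{j(s)}^*$ is a combination of these $\beta_k$ and a function vanishing at every $N_k^*$. Therefore

$$
\sum_{i:\bar S_i=s}w_i(N_i-N_{j(s)}^*)=o(D).
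$$

By Lemma 1, these atoms eventually lie in $\mathcal V_{j(s)}$, and all terms $\Delta$ in the loss are $o(D)$. Also,

$$
\sum_{i\in\mathcal V_j}w_i=\sum_iw_i\beta_j(N_i)+o(D)=w_j^*+o(D).
$$

So $D=o(D)$, a contradiction.

**Step 3: The regression rate.** On the support of $\mu$, the class $\{h_G\}$ is uniformly bounded and has a uniform $1/n$-net of size $n^{\mathcal O(1)}$. By Gaussian and Bernstein tail bounds, with probability tending to one every net element satisfies

$$
\langle\varepsilon,h\rangle_n\le C\|h\|_n\sqrt{\log n/n},\qquad\|h\|_{L^2(\mu)}^2\le2\|h\|_n^2+C\log n/n.
$$

Both inequalities extend to the whole class at an additive cost $\mathcal O_P(1/n)$. The least squares solution satisfies $\|h\|_n^2\le2\langle\varepsilon,h\rangle_n$. Hence $\|h_{\widehat G_n}\|_{L^2(\mu)}=\mathcal O_P(\sqrt{\log n/n})$. ∎

### B.3 Proof of Theorem 2

We use (6), which is proved in Appendix B.5, and an entropy bound for

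$$
\mathcal H=\{h_G/\mathcal D(G,G_*):G\in\mathcal G_{L'},\ \mathcal D(G,G_*)>0\}.
$$

For a compactly supported probability measure $P$, let

$$
\kappa(P)=1+\sup\big\{\|x^\top Sx\|_{L^8(P)}:S=S^\top,\ \|x^\top Sx\|_{L^2(\gamma)}\le1\big\}.
$$

Hypercontractivity and (B.3) give $\kappa(\mu)\lesssim1$. Also $\kappa(\delta_x)\le1+\|x\|^2$.

**Lemma 4.** *Every $H\in\mathcal H$ satisfies $\|H\|_{L^2(P)}\le C\kappa(P)^4$. For each $\eta\in(0,1]$ there is a subset of $\mathcal H$ of size at most $(C/\eta)^{Cd}$ with the following property. Every $H\in\mathcal H$ has an $H'$ in this subset such that $\|H-H'\|_{L^2(P)}\le\eta\,\kappa(P)^4$ for all $P$.*

*Proof.* Give pairs $\theta=(S,N)$, with $S$ symmetric, the norm $\|x^\top Sx\|_{L^2(\gamma)}+\|N\|$. Let $F(c,\theta)$ be the function (5) with weights $e^{c_i}$ and unconstrained pairs $\theta_i$.

The derivatives of softmax are bounded. So a directional derivative of $F$ of order at most three is bounded by a sum of products of one factor $\|Nx\|$ and at most three factors $1+|x^\top Sx|$. Since $\|Nx\|^2=x^\top N^\top Nx$, we have $\|Nx\|_{L^8(P)}\le2\kappa(P)\|N\|$. By Hölder's inequality, these derivatives have $L^2(P)$ norm at most $C\kappa(P)^4$ at bounded points and in bounded directions.

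Let $D=\mathcal D(G,G_*)$. If $D\ge1/M$, parametrize $h_G/D$ by $(1/D,c,\theta)$. This parametrization is bounded by $C\kappa(P)^4$ and is $C\kappa(P)^4$-Lipschitz.

If $D<1/M$, no cell is empty. Fix one of the boundedly many partitions into cells. Let $\bar w_j=\sum_{\mathcal V_j}w_i$ and $s=\sqrt D$. For $i\in\mathcal V_j$, set

$$
\pi_i=\frac{w_i}{\bar w_j},\qquad\omega_j=\frac1{s^2}\log\frac{\bar w_j}{w_j^*},\qquad y_j=\frac1{s^2}\sum_{k\in\mathcal V_j}\pi_k(\theta_k-\theta_j^*),\qquad z_i=\frac{\theta_i-\theta_j^*}s.
$$

By (3), (4) and (8), $u=(\pi,\omega,y,z)$ is bounded. It lies in a bounded convex set on which $\pi$ sums to one in each cell and $\pi_i\ge1/M$. For $u$ in this set and $s\in[0,1]$, let $\Gamma(s,u)$ be $F$ evaluated at

$$
c_i=\log(w_j^*\pi_i)+s^2\omega_j,\qquad\theta_i=\theta_j^*+s^2y_j+s\Big(z_i-\sum_{k\in\mathcal V_j}\pi_kz_k\Big).
$$

At the parameters obtained from $G$, we have $\Gamma(s,u)=f_G$. For every $u$, $\Gamma(0,u)=f_{G_*}$. Also $\partial_s\Gamma(0,u)=0$, since the first-order displacements have $\pi$-mean zero in each cell. Hence

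$$
h_G/D=\int_0^1(1-v)\,(\partial_s^2\Gamma)(vs,u)\,dv.
$$

The right side is again bounded by $C\kappa(P)^4$ and is $C\kappa(P)^4$-Lipschitz in $(s,u)$.

In both cases, by (2), the parameters that arise from $\mathcal G_{L'}$ are described by boundedly many bounded scalars and bounded matrices of rank at most $4rL'$. Such a matrix is a product of two bounded factors with $\mathcal O(d)$ entries. These parameter sets therefore have $\eta/C$-nets of size $(C/\eta)^{Cd}$, and the nets do not depend on $P$. ∎

**Step 1: A uniform lower bound on the empirical norm.** Apply (6) with $\alpha=1/(2M)$. There is a constant $c_0$ with $\gamma\{\|H\|\le c_0\}<1/(2M)$ for all $H\in\mathcal H$. By (B.3), $\mu\{\|H\|>c_0\}\ge1/2$.

Lemma 4 with $P=\delta_x$ gives a uniform $c_0/2$-net of $\mathcal H$ on the support of $\mu$, of size $e^{Cd\log d}$. By Hoeffding's inequality, except with probability $e^{Cd\log d-n/8}\le e^{-t}$, every net element has norm above $c_0$ at $n/4$ or more inputs. On this event,

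$$
\|h_G\|_n\ge\frac{c_0}4\,\mathcal D(G,G_*)\qquad\text{for all }G\in\mathcal G_{L'}. \tag{12}
$$

**Step 2: Empirical moments.** Let $P_n$ be the empirical law of the inputs. We have $(x^\top Sx)^8=\langle S^{\otimes8},x^{\otimes16}\rangle$, and $\|x^{\otimes16}\|\lesssim d^8$ on the support of $\mu$. By the variance bound and the bounded differences inequality, with probability at least $1-e^{-t}$ the empirical mean of $x^{\otimes16}$ is within $Cd^8\sqrt{t/n}$ of its expectation. Then

$$
\kappa(P_n)^{16}\lesssim1+\frac{d^{16}t}n\le\Big(1+\frac{d^{17}}n\Big)\Big(1+\frac td\Big),
$$

so $d\log(e\kappa(P_n))\lesssim d\Lambda+t$.

**Step 3: The noise process.** Condition on inputs satisfying both steps. By (12) and Lemma 4, the class $\{H/\|H\|_n:H\in\mathcal H\}$ has $\|\cdot\|_n$-covering number at most $(C\kappa(P_n)^4/\eta)^{Cd}$ at radius $\eta\le1$. Dudley's integral and Gaussian concentration give, with probability at least $1-e^{-t}$,

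$$
\sup_{H\in\mathcal H}\frac{\langle\varepsilon,H\rangle_n}{\|H\|_n}\le C\sigma\sqrt{\frac{d\Lambda+t}n}.
$$

Since $\|h_{\widehat G_n}\|_n^2\le2\langle\varepsilon,h_{\widehat G_n}\rangle_n$, inequality (12) gives the bound on $D=\mathcal D(\widehat G_n,G_*)$.

**Step 4: Merging.** If $D\le1/(36M^5)$, no cell is empty, and each fitted atom is within $\sqrt{MD}\le M^{-2}/6$ of its true atom. By (B.4), the linked groups are exactly the cells. Each has weight at least $1/M$, so $\rho(\overline G_n,G_*)\le MD$. ∎

### B.4 Proof of Theorem 3

For $G\in\mathcal G_{L'}$ with exactly $L$ atoms, $\mathcal D(G,G_*)\asymp\rho(G,G_*)$. Indeed, both are bounded, and when either is small every cell is a singleton.

**Part (a).** Let $\delta=\sigma\sqrt{d/n}$. Choose a maximal subset of the $L$-atom members of $\mathcal G_{L'}$ that is $\delta$-separated for $\rho$. Let $\widetilde G$ minimize the squared error over this net.

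The net contains some $G^\circ$ with $\rho(G^\circ,G_*)\le\delta$. By Proposition 1 and Markov's inequality, $\|h_{G^\circ}\|_n\le C\delta$ with probability at least $0.98$. Inequality (12) holds with at least the same probability.

Differences of adapters have rank at most $2r$. So for each $k\ge0$, at most $(C2^k)^{Cd}$ net points satisfy $\rho(G,G_*)\le2^k\delta$. Take a union bound over $k$ and these points, conditionally on the inputs. With probability at least $0.98$, every net point satisfies

$$
\langle\varepsilon,h_G-h_{G^\circ}\rangle_n\le C\delta\sqrt{\log\big(e+\rho(G,G_*)/\delta\big)}\;\|h_G-h_{G^\circ}\|_n.
$$

Combine this with (12) and $\|h_{\widetilde G}\|_n^2-\|h_{G^\circ}\|_n^2\le2\langle\varepsilon,h_{\widetilde G}-h_{G^\circ}\rangle_n$. Writing $\rho=\rho(\widetilde G,G_*)$, we get

$$
c\rho\le\|h_{\widetilde G}\|_n\le C\delta+C\delta\sqrt{\log(e+\rho/\delta)}.
$$

Hence $\rho\lesssim\delta$.

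**Part (b).** Let $Z_1^0$ be the first adapter of $G_0$. Let $u$ be a unit vector in its column space, or any unit vector if $Z_1^0=0$. Let $v$ range over a $1/2$-separated subset of the unit ball of size at least $2^d$. Form $G_v$ by replacing $Z_1^0$ with $Z_1^0+c_1\delta_nuv^\top$. For small $c_1$, each $G_v$ lies in $\mathcal G_{L'}$ and satisfies (B.4).

By Proposition 1, the Kullback–Leibler divergence from the sample law under $G_v$ to that under $G_0$ is

$$
\frac n{2\sigma^2}\|f_{G_v}-f_{G_0}\|_{L^2(\mu)}^2\le Cc_1^2d.
$$

Assumption (B.2) forces $d>12$. For small $c_1$, Fano's inequality therefore shows that every estimator of $v$ errs with probability at least $1/2$ for some $v$.

The means $\int Z\,dG_v$ are $c_1\delta_n/(2M)$-separated. For any output $G$, both losses are $\gtrsim\|\int Z\,d(G-G_v)\|$. A loss below $c\delta_n$ would thus identify $v$. ∎

### B.5 Proof of Proposition 1

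Suppose (6) fails for some $(\alpha,r,L',M)$. Then there is a sequence of models, measures $G$ and numbers $\epsilon$ with

$$
\gamma\{\|h_G\|\le\epsilon\}\ge\alpha,\qquad D=\mathcal D(G,G_*)>0,\qquad\epsilon=o(D).
$$

The dimension, the frozen matrices, the known scalars and the truth may all vary along it.

**Step 1: Ordering the gates.** Pass to a subsequence on which the numbers of atoms are fixed and all distances between gate matrices, fitted or true, converge. Put two atoms in the same *class* if the distance between their gate matrices tends to zero. By (3) and (B.4), a class contains at most one true atom, and $\|N_j^*-N_k^*\|\gtrsim1$ for $j\ne k$. Choose a representative in each class, taking the true atom if there is one.

Start with the event $E$ of Lemma 3. By (8) and Carbery–Wright, there is a fixed $\eta>0$ such that, eventually, the following hold on a subset of $E$ of probability at least $\mathbb P(E)/2$:

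- the scores of the representatives differ pairwise by at least $4\eta$;
- every score is within $\eta$ of the score of its representative;
- $|\ell_j^*-\ell_k^*|\ge\eta$ for $j\ne k$.

Restrict further to the most likely ordering of the representatives' scores, and pass to a subsequence on which this ordering is fixed. We still call the event $E$, and its probability is bounded below. Number the classes so that the representatives' scores satisfy $q^{(1)}>q^{(2)}>\cdots$ on $E$. Let $I_m$ index the fitted atoms of class $m$. Number the true atoms so that $q_1^*$ is the largest true score on $E$.

For $k\in\{0,1,2\}$, define

$$
\varphi_{m,k}(s)=(s-q^{(m)}-q_1^*)^k\,\chi_\eta(s-q^{(m)}-q_1^*),\qquad
\Phi_{m,k}(q,\ell)=\sum_jw_j^*(\ell-\ell_j^*)\,\varphi_{m,k}(q+q_j^*).
$$

We regard $\Phi_{m,k}$ as a function of an atom through its pair $(q,\ell)$. Each derivative of $\varphi_{m,k}$ is bounded uniformly along the sequence. Lemma 3 and antisymmetry give, respectively,

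$$
\int\Phi_{m,k}\,dG=o_E(D),\qquad\int\Phi_{m,k}\,dG_*=0. \tag{13}
$$

On $E$, the function $\Phi_{m,k}$ vanishes at all atoms of classes after $m$. At atoms of class $m$, it equals $w_1^*(\ell-\ell_1^*)(q-q^{(m)})^k$.

**Step 2: The leading class.** Let $m$ be the first class containing a fitted atom. By (13) with $k=0$, and by (10),

$$
\Big\|\sum_{I_m}w_i(N_i-N_1^*)\Big\|=o(D).
$$

Lemma 1 gives $\Delta(I_m,Z_1^*)=o(D)$. Since $w_i\ge1/M$, it follows that $\|Z_i-Z_1^*\|\to0$ for $i\in I_m$. So true atom $1$ belongs to class $m$. No fitted or true atom lies in an earlier class, and hence $m=1$.

Set $\lambda=\sum_{I_1}w_i/w_1^*$ and $\nu=G-\lambda G_*$. Let $v_m$ be the $\nu$-mass of class $m$. Call class $m$ *resolved* if it contains a true atom $j$ and

$$
|v_m|+\Delta(I_m,Z_j^*)=o(D).
$$

Class $1$ is resolved, since $v_1=0$.

**Step 3: Removing resolved classes.** Let $m\ge2$, and assume all earlier classes are resolved. Consider such a class $m'$, with true atom $j$. Expand $\Phi_{m,k}$ to second order around $(q_j^*,\ell_j^*)$. Its derivatives of order at most two are $\mathcal O_P(1)$ on the segments involved. The contribution of class $m'$ to $\int\Phi_{m,k}\,d\nu$ is therefore at most $\mathcal O_P(1)$ times

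$$
|v_{m'}|+\Big|\sum_{I_{m'}}w_i(q_i-q_j^*)\Big|+\Big|\sum_{I_{m'}}w_i(\ell_i-\ell_j^*)\Big|+\sum_{I_{m'}}w_i\big((q_i-q_j^*)^2+(\ell_i-\ell_j^*)^2\big).
$$

By (3), (4) and (8), this quantity has expectation $o(D)$. Thus (13) reduces to

$$
\int_{\text{class }m}(\ell-\ell_1^*)(q-q^{(m)})^k\,d\nu=o_E(D),\qquad k=0,1,2. \tag{14}
$$

Suppose class $m$ had no true atom. Then the case $k=0$, together with (10) and Lemma 1, would give $\|Z_i-Z_1^*\|\to0$ for $i\in I_m$. This would place these atoms in class $1$. So class $m$ contains a true atom $j\ne1$, and $q^{(m)}=q_j^*$.

**Step 4: Resolving class $m$.** Form $\Xi_S$ and $\Xi_N$ with $I=I_m$ and $Z_0=Z_j^*$. We use the three cases of (14) in turn.

*Case $k=0$.* By (10),

$$
\|\Xi_N+v_m(N_j^*-N_1^*)\|=o(D). \tag{15}
$$

Within the class, $\|S_i-S_j^*\|\to0$. Lemma 2 with $Z'=Z_1^*$, together with (B.4), gives $v_m\to0$. Then $\Xi_N\to0$, so Lemma 1 gives $\|Z_i-Z_j^*\|\to0$ for $i\in I_m$. In particular, eventually $I_m\subseteq\mathcal V_j$ and $\sum_{I_m}w_i\|Z_i-Z_j^*\|^2\le D$.

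*Case $k=2$.* With probability tending to one, $|\ell_i-\ell_j^*|\le\eta/2$ for all $i\in I_m$. On that part of $E$, the factors $\ell_i-\ell_1^*$ have a common sign and modulus at least $\eta/2$. So $\sum_{I_m}w_i(q_i-q_j^*)^2=o_E(D)$. By (10), its expectation is $o(D)$. Using (8) and the Cauchy–Schwarz inequality, we obtain

$$
\sum_{I_m}w_i\|S_i-S_j^*\|^2=o(D),\qquad\sum_{I_m}w_i\|Z_i-Z_j^*\|\,\|S_i-S_j^*\|=o(D). \tag{16}
$$

*Case $k=1$.* The left side of (14) equals

$$
(\ell_j^*-\ell_1^*)\,X^\top\Xi_SX+\sum_{I_m}w_i(\ell_i-\ell_j^*)(q_i-q_j^*).
$$

By (3), (8) and (16), the last sum has $L^1$ norm $o(D)$. Since $|\ell_j^*-\ell_1^*|\ge\eta$ on $E$, (10) gives $\|\Xi_S\|=o(D)$.

Now apply Lemma 2 again. All three terms on its right side are $o(D)$, so $v_m=o(D)$. Then (15) gives $\|\Xi_N\|=o(D)$, and Lemma 1 gives $\Delta(I_m,Z_j^*)=o(D)$. Class $m$ is resolved.

**Step 5: Conclusion.** By induction, every class is resolved, and the sets $I_m$ are eventually the Voronoi cells. Both measures have mass one, so $1-\lambda=\sum_mv_m=o(D)$. Every term of the loss is thus $o(D)$. This gives $D=o(D)$, a contradiction, and proves (6).

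Finally, take $\epsilon=2\|h_G\|_{L^2(\mu)}$. Chebyshev's inequality and (B.3) give $\gamma\{\|h_G\|\le\epsilon\}\ge1/(2M)$. Hence $\mathcal D(G,G_*)\lesssim\|h_G\|_{L^2(\mu)}$. The reverse inequality is the first claim of Lemma 4 with $P=\mu$, whose proof does not use (6). ∎
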